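\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rt}{\rho^{\mathbf{t}}}
\newcommand{\rz}{\rho^{\mathbf{z}}}
\newcommand{\Dext}{\mathcal{D}^{\mathrm{ext}}}
\newcommand{\Dint}{\mathcal{D}^{\mathrm{int}}}
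\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\begin{frontmatter}

\title{A short proof of fixed-point convergence for hybrid Plug-and-Play Half-Quadratic Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Plug-and-Play methods restore an image by alternating denoising and data fitting, in general without an objective function that decreases along the iterations. Cascarano, Loli Piccolomini, Morotti and Sebastiani proved that their Half-Quadratic Splitting scheme with two bounded denoisers nevertheless converges. In this paper, we derive their theorem from the Pythagorean identity for least squares and one telescoping sum. The proof needs no growth estimate for the data misfit and no limit of inverse matrices. It also uses fewer hypotheses. The condition $\sum_k\sqrt{k/\rho_k}<\infty$ on the penalty parameters is relaxed to $\sum_k 1/\sqrt{\rho_k}<\infty$, which is sharp. The ratio of the two penalties is arbitrary, and the linear operators may have any rank for which the iteration is well defined.
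\end{abstract}

\begin{keyword}
Plug-and-Play \sep Half-Quadratic Splitting \sep bounded denoisers \sep fixed-point convergence
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Many restoration tasks, among them the deblurring of Computed Tomography images, ask for an image $\bu\in\R^n$ given the data
\[
\bv=\bA\bu+\be,
\]
where the matrix $\bA$ is known and $\be$ is noise. The classical approach minimizes a least-squares misfit plus a regularizer, often by a splitting algorithm such as Half-Quadratic Splitting (HQS) \cite{geman,wang} or the Alternating Direction Method of Multipliers (ADMM). The Plug-and-Play (PnP) approach \cite{venkat,zhang} keeps the splitting and puts a denoiser in place of the regularization step. A general denoiser is not a proximal map, so convergence has to be proved anew.

One line of work imposes a variational structure on the denoiser. It includes gradient-step denoisers \cite{hurault22} and recent extensions to decreasing noise levels \cite{hurault26} and to two priors \cite{qin}. A second line asks only that the denoiser be \textit{bounded}, that is, that it move its input by at most a constant times the noise level. Chan, Wang and Elgendy \cite{chan} introduced this class to analyse PnP-ADMM for fidelities with bounded gradient, and Gavaskar and Chaudhury \cite{gavaskar} completed their argument. Related ADMM results concern several blocks \cite{liang} and score-based denoisers \cite{shrestha}.

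For HQS, Cascarano, Loli Piccolomini, Morotti and Sebastiani \cite{cascarano} proposed a hybrid scheme in which two denoisers act through linear operators. Their Theorem A.1 states that, for bounded denoisers, all the iterates converge. It applies to the least-squares fidelity on the whole of $\R^n$, whose gradient is unbounded. Theirs is the only earlier proof of this theorem that we know.

\subsection*{Motivation and contributions of the paper}

The proof in \cite{cascarano} starts from the fact that the new image has a least-squares cost no larger than the old one. This inequality discards the difference of the two costs, which is exactly a weighted squared length of the step. Control of the steps then has to be recovered through the auxiliary variables. We keep the difference, and the steps can be summed at once. The resulting proof is self-contained, has two displayed formulas, and gives the full conclusion under weaker assumptions.

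The ingredients are not new. The bound on the cost of the old image is the one used in \cite{cascarano}. The Pythagorean identity is the quadratic case of the three-point inequality for proximal steps \cite{chen}. Passing from squared lengths to lengths by the arithmetic--geometric mean inequality is familiar from finite-length arguments such as \cite{bolte}. Our contribution is to show that, combined with suitable weights, they are all that is needed.

\subsection*{Organization of the paper}

Section \ref{sec:method} contains the algorithm, the theorem and its complete proof, followed by notes on the assumptions. Section \ref{sec:results} compares the two proofs and treats the discrete gradient. Section \ref{sec:conclusions} draws the conclusions. Appendix \ref{sec:sharp} shows that the condition on the penalties is sharp.

\section{Proposed convergence proof}\label{sec:method}

We first recall the scheme of \cite{cascarano}. All norms are Euclidean. Fix $\bA\in\R^{n\times n}$, $\bv\in\R^n$, $\bL_1\in\R^{l_1\times n}$, $\bL_2\in\R^{l_2\times n}$ and $\alpha,\beta>0$. The penalties $(\rt_k)_{k\ge1}$ and $(\rz_k)_{k\ge1}$ are positive and non-decreasing. They determine the noise levels
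\[
\sigma_k:=\sqrt{\alpha/\rt_k},\qquad \gamma_k:=\sqrt{\beta/\rz_k}
\]
of an external denoiser $\Dext_\sigma:\R^{l_1}\to\R^{l_1}$ and an internal denoiser $\Dint_\gamma:\R^{l_2}\to\R^{l_2}$. Algorithm \ref{alg:hybrid} applies both denoisers and then minimizes
\[
Q_k(\bu):=\norm{\bA\bu-\bv}^2+\rt_k\norm{\bL_1\bu-\bt_{k+1}}^2+\rz_k\norm{\bL_2\bu-\bz_{k+1}}^2 .
\]

\begin{algorithm}[ht]
\caption{Hybrid PnP-HQS \cite[Algorithm 1]{cascarano}}\label{alg:hybrid}
\begin{algorithmic}
\STATE \textbf{Input:} the data above and $\bu_1\in\R^n$.
\FOR{$k=1,2,\dots$}
\STATE $\bt_{k+1}=\Dext_{\sigma_k}(\bL_1\bu_k)$
\STATE $\bz_{k+1}=\Dint_{\gamma_k}(\bL_2\bu_k)$
\STATE $\bu_{k+1}=\arg\min_{\bu\in\R^n}Q_k(\bu)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}[Bounded denoiser \cite{chan}]\label{def:bounded}
A family of maps $\mathcal{D}_\epsilon:\R^l\to\R^l$ is a \textit{bounded denoiser} if there is a constant $C_{\mathcal{D}}$ with
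\[
\norm{\mathcal{D}_\epsilon(\bx)-\bx}^2\le C_{\mathcal{D}}\,\epsilon^2\qquad\text{for all }\bx\in\R^l,\ \epsilon>0 .
\]
\end{definition}

Our assumptions are the following.
\begin{enumerate}
\item\label{ass:bounded} $\Dext$ and $\Dint$ satisfy Definition \ref{def:bounded}.
\item\label{ass:unique} The minimizer defining $\bu_{k+1}$ is unique, that is, $\ker\bA\cap\ker\bL_1\cap\ker\bL_2=\{0\}$.
\item\label{ass:sum} $\sum_{k}(\rt_k)^{-1/2}<\infty$ and $\sum_{k}(\rz_k)^{-1/2}<\infty$.
\end{enumerate}
They hold in the setting of \cite[Theorem A.1]{cascarano} (see Section \ref{sec:notes}), and the conclusion below is the conclusion of that theorem.

\begin{theorem}[Fixed-point convergence]\label{thm:main}
Under assumptions \ref{ass:bounded}--\ref{ass:sum}, the iterates of Algorithm \ref{alg:hybrid} satisfy
\[
\bt_k\to\bt^*,\quad \bL_1\bu_k\to\bt^*,\quad \bz_k\to\bz^*,\quad \bL_2\bu_k\to\bz^*,\quad \bu_k\to\bu^*
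\]
for some $\bt^*\in\R^{l_1}$, $\bz^*\in\R^{l_2}$ and $\bu^*\in\R^n$.
\end{theorem}

\begin{proof}
Put $f_k:=\norm{\bA\bu_k-\bv}^2$, $\bd_k:=\bu_k-\bu_{k+1}$ and $C:=\alpha C_{\Dext}+\beta C_{\Dint}$. The expansion of the quadratic $Q_k$ about its minimizer has no linear term, so
\begin{equation}\label{eq:pyth}
Q_k(\bu_k)-Q_k(\bu_{k+1})=\norm{\bA\bd_k}^2+\rt_k\norm{\bL_1\bd_k}^2+\rz_k\norm{\bL_2\bd_k}^2 .
\end{equation}
Here $Q_k(\bu_{k+1})\ge f_{k+1}$, and $Q_k(\bu_k)\le f_k+C$ by assumption \ref{ass:bounded}, since $\rt_k\sigma_k^2=\alpha$ and $\rz_k\gamma_k^2=\beta$. Hence $\rt_k\norm{\bL_1\bd_k}^2\le C+f_k-f_{k+1}$. The weights $w_k:=(\rt_k)^{-1/2}$ are non-increasing, so the inequality $2x\le1+x^2$ gives
\begin{equation}\label{eq:tele}
2\norm{\bL_1\bd_k}\le w_k\bigl(1+\rt_k\norm{\bL_1\bd_k}^2\bigr)\le(1+C)w_k+w_kf_k-w_{k+1}f_{k+1}.
\end{equation}
Summing, $2\sum_k\norm{\bL_1\bd_k}\le(1+C)\sum_kw_k+w_1f_1<\infty$. Thus $\bL_1\bu_k$ has a limit $\bt^*$. Also $\bt_k\to\bt^*$, because $\norm{\bt_{k+1}-\bL_1\bu_k}^2\le Cw_k^2\to0$. By symmetry, $\bL_2\bu_k$ and $\bz_k$ have a common limit $\bz^*$. If $\bL_1$ or $\bL_2$ has full column rank, a left inverse shows that $\bu_k$ converges, and we are done.

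For arbitrary ranks, let $\bP$ be the orthogonal projector onto $\ker\bL_1\cap\ker\bL_2$. Only the first term of $Q_k$ varies along this subspace, so minimality gives $\bP\bA^T\bA\bu_{k+1}=\bP\bA^T\bv$. Therefore $\bT\bu_k$ converges, where $\bT\bu:=(\bL_1\bu,\bL_2\bu,\bP\bA^T\bA\bu)$. If $\bT\bh=0$, then $\bh=\bP\bh$ and $\norm{\bA\bh}^2=\bh^T\bP\bA^T\bA\bh=0$, so $\bh=0$ by assumption \ref{ass:unique}. Thus $\bT$ has a left inverse, and $\bu_k$ converges.
\end{proof}

\subsection{Notes on the assumptions}\label{sec:notes}

Besides assumption \ref{ass:bounded} and monotone penalties, Theorem A.1 of \cite{cascarano} requires that $\bL_1$ and $\bL_2$ have full rank and that
\begin{equation}\label{eq:old}
\sum_k\sqrt{k/\rt_k}<\infty,\qquad \sum_k\sqrt{k/\rz_k}<\infty,\qquad \rz_k/\rt_k\to c\in\R^+ .
\end{equation}
The first two conditions in \eqref{eq:old} imply assumption \ref{ass:sum}. We do not use the third.

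The rank hypothesis serves in \cite{cascarano} to invert the matrices of the normal equations, so its natural meaning is full column rank. Assumption \ref{ass:unique} then holds automatically, and the last paragraph of our proof is not needed.

That paragraph covers full row rank, and every other rank, as soon as the algorithm determines its iterates. This is all that assumption \ref{ass:unique} says; it is the usual kernel condition for HQS \cite{wang}. If it fails, arbitrary vectors of $K:=\ker\bA\cap\ker\bL_1\cap\ker\bL_2$ can be added to the minimizers, so $\bu_k$ need not converge unless a selection rule is fixed. With the minimum-norm rule our proof still applies, since $\bu_{k+1}\in K^\perp$ and $\bT$ is injective on $K^\perp$.

\section{Results and discussion}\label{sec:results}

\subsection{Comparison with the earlier proof}

Both proofs use the bound $Q_k(\bu_k)\le f_k+C$, which restates Definition \ref{def:bounded}. From there, the argument of \cite{cascarano} has five stages:
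\begin{enumerate}
\item[(a)] an induction giving $f_{k+1}\le f_1+kC$;
\item[(b)] estimates of the residuals $\bt_{k+1}-\bL_1\bu_{k+1}$ and $\bz_{k+1}-\bL_2\bu_{k+1}$;
\item[(c)] Cauchy estimates for $\bt_k$ and $\bz_k$, which combine two consecutive iterations;
\item[(d)] the transfer of the limits to $\bL_1\bu_k$ and $\bL_2\bu_k$, by (b);
\item[(e)] a passage to the limit in the normal equations, through the inverses of
\[
\bM_k=\frac{1}{\rt_k}\bA^T\bA+\bL_1^T\bL_1+\frac{\rz_k}{\rt_k}\bL_2^T\bL_2 .
\]
\end{enumerate}
In our proof, stages (a)--(c) are replaced by \eqref{eq:pyth} and \eqref{eq:tele}, which concern a single iteration. The counterpart of (d) is immediate from Definition \ref{def:bounded}, and (e) is replaced by a left inverse of one fixed matrix.

The extra hypotheses disappear with these stages. The factor $\sqrt{k}$ in \eqref{eq:old} comes from (a), whereas in \eqref{eq:tele} the misfits cancel and are never estimated. For penalties $k^p$, this extends the admissible range from $p>3$ to $p>2$. The conditions on the ratio and on the ranks come from (e).

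\subsection{Results on gradient-based schemes}

The hybrid schemes implemented in \cite{cascarano} take $\bL_2$ to be the discrete gradient $\bD\in\R^{2n\times n}$, and $\bL_1$ to be either the identity or $\bD$. With periodic boundary conditions, $\ker\bD$ is spanned by the constant image $\mathbf{1}$, so $\bD$ does not have full rank. When $\bL_1=\bL_2=\bD$, the matrices $\bM_k$ tend to the singular matrix $(1+c)\bD^T\bD$, and stage (e) is unavailable.

In this case assumption \ref{ass:unique} says only that $\bA\mathbf{1}\ne0$, which holds for every normalized blur. Theorem \ref{thm:main} therefore covers these operators. It also covers the scheme with a single denoiser: take $\bL_2=0$, $\rz_k=\rt_k$ and the identity as $\Dint$.

\section{Conclusions}\label{sec:conclusions}

Convergence of the hybrid PnP-HQS scheme follows from the exact decrease \eqref{eq:pyth} of the least-squares cost and the telescoping bound \eqref{eq:tele}. For bounded denoisers and monotone penalties, it is enough that the iteration be well defined and that the noise levels be summable. As in \cite{chan,cascarano}, boundedness is a hypothesis on the denoisers, and fixed-point convergence means convergence of the iterates. The limit is not claimed to minimize a regularized objective.

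\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix}\label{sec:sharp}

We show that assumption \ref{ass:sum} cannot be weakened in Theorem \ref{thm:main}. This fact is not used in the proof of the theorem.

\begin{proposition}[Sharpness of the summability condition]
Let $n=2$, $\bL_1=(1\ \ 0)$, $\bL_2=(0\ \ 1)$ and $\Dext_\epsilon(x)=\Dint_\epsilon(x)=x+\epsilon$, so that assumptions \ref{ass:bounded} and \ref{ass:unique} hold. For any $\bA$, $\bv$ and $\bu_1$, the conclusion of Theorem \ref{thm:main} implies assumption \ref{ass:sum}.
\end{proposition}

\begin{proof}
If the conclusion holds, then $\sigma_k=\bt_{k+1}-\bL_1\bu_k\to0$, and the numbers $b_k:=\bL_1\bA^T(\bA\bu_{k+1}-\bv)$ are bounded. The first component of $\nabla Q_k(\bu_{k+1})=0$ reads $b_k+\rt_k(\bL_1\bu_{k+1}-\bt_{k+1})=0$. Hence
\[
\bL_1\bu_{k+1}-\bL_1\bu_k=\sigma_k-\frac{b_k}{\alpha}\,\sigma_k^2\ge\frac{\sigma_k}{2}
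\]
for all large $k$. Since $\bL_1\bu_k$ converges, $\sum_k\sigma_k<\infty$. The second component gives $\sum_k\gamma_k<\infty$ in the same way.
\end{proof}

\end{document}
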